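# Federated Learning with One Round of Information Leakage: Optimal Rates and an Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

In private federated learning (FL), an update computed from earlier messages leaks nothing new. `Upcycled-FL` (Yin et al., 2023) computes half of its updates in this way. We determine the cost of doing so for every update but the first. Suppose $N$ clients hold $n$ records each and require $(\varepsilon,\delta)$-differential privacy. For Lipschitz losses of $d$-dimensional linear predictions, the minimax excess empirical risk after one round of messages is, up to logarithmic factors,

$$\min\Big\{1,\ \frac{d_{\rm eff}^{1/4}}{\sqrt{n\varepsilon}}\Big\},\qquad d_{\rm eff}=\operatorname{median}\{d/N,\ (n\varepsilon)^{2/3},\ d\}.$$

Our protocol recovers the entire objective to this accuracy, even for non-convex losses. The lower bound holds for arbitrary messages, for a convex loss, and when only one model is wanted. In high dimension, additional clients therefore help only until the error reaches $(n\varepsilon)^{-1/3}$. We prove that this floor persists for every constant number of rounds. With many clients, one round is then as good as any constant number.

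## 1 Introduction

An FL algorithm consults its clients repeatedly, and each reply spends some of their privacy. Yin et al. (2023) observed that some replies can be predicted from earlier ones. Their strategy, `Upcycled-FL`, replaces every second round by a computation at the server. It raises two questions. How accurate can FL be if all rounds after the first are upcycled? How much is gained by keeping a few more?

We study these questions for generalized linear models, the class for which Yin et al. analyze objective perturbation. With many rounds and a convex loss, the optimal error is $\widetilde\Theta(\sqrt{d/N}/(n\varepsilon))$ (Lowy and Razaviyayn, 2023), which vanishes as $N$ grows. We show that one round has three regimes.

| Dimension | Optimal one-round error, up to logarithms |
|---|---|
| $d\le (n\varepsilon)^{2/3}$ | $d^{1/4}/\sqrt{n\varepsilon}$ |
| $(n\varepsilon)^{2/3}\le d\le N(n\varepsilon)^{2/3}$ | $(n\varepsilon)^{-1/3}$ |
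| $d\ge N(n\varepsilon)^{2/3}$ | $\min\{1,(d/N)^{1/4}/\sqrt{n\varepsilon}\}$ |

In the last regime the error is the square root of the many-round error. In the other two it does not depend on $N$.

Our contributions are the following.

- We give a one-round protocol that recovers the global objective uniformly at these rates. The server can then train for as long as it likes without further leakage (Theorem 5.2).
- We prove a matching lower bound in all three regimes, against all one-round protocols (Theorem 6.1).
- We prove that in the middle regime each further round gains at most a polylogarithmic factor (Theorem 6.2).

## 2 Related Work

**Reusing private computations.** Upcycling goes back to recycled ADMM (Zhang et al., 2018). Private multiplicative weights (Hardt and Rothblum, 2010; Hardt et al., 2012) also answers new queries from old answers, and Ullman (2015) extended it to convex minimization. Applied to a net of linear models, it gives a one-round protocol with error $\widetilde O(d^{3/4}/\sqrt{n\varepsilon})$. Zhou et al. (2024) study training on marginal-preserving synthetic data, where the error decays logarithmically in $n$.

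**Interaction in private learning.** Dagan and Feldman (2020) show that one-round learning of linear models needs exponentially many clients when each has one record. They ask whether a few rounds suffice. Gao et al. (2024) give round-efficient algorithms for clients with many records, and compare them with a lower bound for zero-respecting methods. Arjevani and Shamir (2015) prove multi-round bounds under a structural assumption on the algorithm. Auddy et al. (2026) separate interactive from non-interactive protocols for vertically partitioned regression. To our knowledge, neither the rate above nor the floor $(n\varepsilon)^{-1/3}$ was known.

**Techniques we build on.** Our local subroutine combines multiplicative weights with Maurey's sampling argument and chaining. Błasiok et al. (2019) used chaining over the data universe in query release. Our sketch draws on randomized low-rank approximation (Halko et al., 2011), noisy covariances (Dwork et al., 2014), and random projections for private linear models (Arora et al., 2022). The lower bounds use fingerprinting (Bun et al., 2014; Cai et al., 2023), the hiding of sparse parities (cf. Gavinsky et al., 2007), and pointer chasing (Nisan and Wigderson, 1993) with the odd–even split of Arjevani and Shamir.

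## 3 Problem Formulation

Let $\mathbb B^d$ be the Euclidean unit ball. Client $i\in[N]$ holds a dataset $\mathcal D_i$ of $n$ records $(x,y)\in\mathbb B^d\times[-1,1]$. The datasets need not be related. The goal is to minimize over $\omega\in\mathbb B^d$

$$f(\omega)=\frac1N\sum_iF_i(\omega),\qquad F_i(\omega)=\frac1n\sum_{(x,y)\in\mathcal D_i}\ell(\langle\omega,x\rangle,y).$$

The loss $\ell$ is 1-Lipschitz in each argument and may be non-convex. We normalize $\ell(0,0)=0$.

**Protocols.** In each of $R$ rounds, all clients simultaneously publish messages. A message is any randomized function of the sender's data, the earlier messages and public coins. Its length and computational cost are unrestricted. The server computes $\widehat\omega\in\mathbb B^d$ from the transcript. Upcycled updates are free, so $2M$ iterations of `Upcycled-FL` form an $M$-round protocol.

**Differential privacy.** A randomized map is $(\varepsilon,\delta)$-DP if replacing one record changes any event's probability from $P$ to at most $e^\varepsilon P+\delta$. A protocol is private if its transcript is $(\varepsilon,\delta)$-DP for every value of the public coins. Define

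$$\mathcal E_R(\ell)=\inf_{\text{private $R$-round protocols}}\ \sup_{\mathcal D_1,\dots,\mathcal D_N}\Big(\mathbb E f(\widehat\omega)-\min_{\mathbb B^d} f\Big).$$

Write $L=\log(1/\delta)$ and $\Psi=\min\{1,d_{\rm eff}^{1/4}/\sqrt{n\varepsilon}\}$. The letters $c,C$ denote positive absolute constants.

**Assumption 3.1.** For a sufficiently large absolute constant $C_0$,

$$N\ge2,\qquad \varepsilon\le1,\qquad \delta\le(Nnd)^{-C_0R},\qquad \min\{d,n\varepsilon\}\ge L^{C_0R}.$$

For fixed $R$, this allows inverse polynomial $\delta$, with $d$ and $n\varepsilon$ as small as polylogarithmic. The assumption is in force throughout, with $R=1$ in statements about one round.

## 4 Proposed Method: Full Upcycling

**Main idea.** A client can publish a private distribution on which every linear model has nearly its true loss. The cost grows with the dimension, so in high dimension the client does this only for a random projection of its features. It also publishes noisy regression statistics, which let the server translate any $\omega$ into a model on the projected features. The translation may be poor for one client at some $\omega$. However, no single $\omega$ can align with the noise of many clients, and this replaces $d$ by $d/N$.

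**Algorithm 1.** Let $k=\lceil(n\varepsilon)^{2/3}\rceil$, and let `Surrogate` be the routine of Lemma 5.1.

If $d\le k$, client $i$ sends $P_i=\texttt{Surrogate}(\mathcal D_i)$, and the server sets $\widehat F_i(\omega)=\mathbb E_{P_i}\ell(\langle\omega,x\rangle,y)$. Otherwise:

1. Client $i$ draws $\Phi_i\in\mathbb R^{k\times d}$ with independent $\mathcal N(0,1/k)$ entries. For each record it computes $z=\Phi_ix$, clipped to norm 2.
2. It sends $\widehat A_i=\frac1n\sum zz^\top+E_i$ and $\widehat B_i=\frac1n\sum zx^\top+E_i'$. The noise entries are independent $\mathcal N(0,\sigma^2)$, with $\sigma=C\sqrt L/(n\varepsilon)$.
3. It runs `Surrogate` on the records $(z/2,y)$, with loss $\ell(4\,\cdot,\cdot)/4$ and budget $(\varepsilon/2,\delta/2)$. It sends the resulting law $P_i$ of $(z,y)$.
4. The server defines
$$u_i(\omega)\in\arg\min_{\|u\|\le2}\big(u^\top\widehat A_iu-2u^\top\widehat B_i\omega\big),\qquad \widehat F_i(\omega)=\mathbb E_{P_i}\ell(\langle u_i(\omega),z\rangle,y).$$

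In both cases the server minimizes $\widehat f=\frac1N\sum_i\widehat F_i$ to within $1/n$.

**Discussion.** When $d\le k$, each $F_i$ is approximated separately. The server can then run `FedAvg` or `FedProx` on the surrogates, and every local solution is suboptimal by at most $2\|\widehat F_i-F_i\|_\infty$. When $d>k$, our guarantee concerns the global objective.

## 5 Privacy and Accuracy Analysis

All proofs are in Appendix B. We first state the guarantee of the local routine.

**Lemma 5.1.** For $p\le d$, there is an $(\varepsilon,\delta)$-DP routine `Surrogate` that maps $\mathcal D\in(\mathbb B^p\times[-1,1])^n$ to a distribution $P$ on $\mathbb B^p\times[-1,1]$ with

$$\mathbb E\sup_{\omega\in\mathbb B^p}\big|(\mathbb E_P-\mathbb E_{\mathcal D})\,\ell(\langle\omega,x\rangle,y)\big|\le CL^3\frac{p^{1/4}}{\sqrt{n\varepsilon}}.$$

**Theorem 5.2 (One round recovers the objective).** Algorithm 1 is private, and for every $\ell$ and all datasets,

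$$\mathbb E\sup_{\omega\in\mathbb B^d}|\widehat f(\omega)-f(\omega)|\le CL^3\Psi .$$

Consequently $\mathcal E_1(\ell)\le CL^3\Psi$.

## 6 Limits of Private Upcycling

Our lower bounds use the convex loss $\ell_{\rm abs}(u,y)=|u-y|$.

**Theorem 6.1 (One round).** $\mathcal E_1(\ell_{\rm abs})\ge cL^{-4}\Psi$.

Thus, in one round, finding a single good model is as hard as recovering the whole objective.

**Theorem 6.2 (Several rounds).** For every $R\ge1$,

$$\mathcal E_R(\ell_{\rm abs})\ge L^{-CR}\min\Big\{\frac d{n\varepsilon},\ (n\varepsilon)^{-1/3}\Big\}.$$

Theorems 5.2 and 6.2 give the following.

**Corollary 6.3.** If $(n\varepsilon)^{2/3}\le d\le N(n\varepsilon)^{2/3}$, then $\mathcal E_R(\ell_{\rm abs})=\widetilde\Theta((n\varepsilon)^{-1/3})$ for every fixed $R$.

For example, let $\varepsilon=1$ and $\delta=e^{-\log^2n}$, with $N$ and $d\ge n^{2/3}$ polynomial in $n$. For any fixed $a>0$, error $n^{-1/3-a}$ then requires $\Omega(\log n/\log\log n)$ rounds.

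**Where the floor comes from.** A cluster of $m\approx\sqrt p/\varepsilon$ similar records can reveal only a small part of its $p$-dimensional center. Each client holds $k=n/m$ such clusters. Each cluster pushes the model in a direction set by a parity of its center, and only other clients know which parity matters. A client's data look like pure noise, and their net push has the ordinary size $1/\sqrt k$. We give all these clients the *same* net push, so averaging cannot remove it. Reading the parity with a linear model limits us to $p\lesssim k$. The choice $p\approx k\approx(n\varepsilon)^{2/3}$ gives the floor.

## 7 Conclusion

We determined, up to logarithms, the cost of upcycling every round but the first for linear models. In high dimension and with many clients, a constant number of further rounds does not reduce this cost. The results are information-theoretic, and `Surrogate` takes exponential time. The lower bounds do not cover secure aggregation. Outside the regime of Corollary 6.3, we do not determine the rate for $R\ge2$.

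## Appendix A. Lemmas

Assumption 3.1 makes $L$ larger than any fixed constant. It also lets small fixed powers of $\delta$ absorb fixed polynomials in $N,n,d$. We use these consequences, and the following published facts, freely.

**(F1)** An adaptive composition of $\varepsilon_t$-DP steps, with the $\varepsilon_t$ fixed in advance, is $(\varepsilon,\delta)$-DP if $\sum\varepsilon_t^2\le c\varepsilon^2/L$. So is adding Gaussian noise of scale $C\Delta\sqrt L/\varepsilon$ to a vector of Euclidean sensitivity $\Delta$ (Bun and Steinke, 2016).

**(F2)** A $k\times p$ matrix of independent uniform signs or standard Gaussians has norm at most $C(\sqrt k+\sqrt p)$, both in expectation and with probability at least $1-2e^{-p}$. Let $\Phi$ be as in Algorithm 1. With probability at least $1-Ce^{-ck}$, its singular values on a fixed subspace of dimension at most $k/100$ lie in $[1/2,2]$, and $\|\Phi A\|\le2\|A\|+\|A\|_F/\sqrt k$ for a fixed $A$ (Vershynin, 2018; Halko et al., 2011).

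**(F3)** There are unit vectors $u_1,\dots,u_{2p}\in\mathbb R^p$ with $\sum_j|\langle u_j,v\rangle|\ge c\sqrt p\,\|v\|$ for all $v$ (Kashin, 1977).

**(F4)** A set of standard Gaussian measure $a\le1/2$ has Gaussian perimeter at least $ca\sqrt{\log(1/a)}$ (Borell, 1975).

**(F5)** Let $1<r\le2$ and $1/r+1/r'=1$. On the uniform cube $\{\pm1\}^p$, multiplying each degree-$j$ Fourier coefficient by $(\mathrm i\sqrt{r-1})^j$ is a contraction from complex $L_r$ to $L_{r'}$ (Beckner, 1975).

A **cluster** consists of $m$ vectors $v_l=\mu+\tau\xi_l$, where $\mu,\xi_1,\dots,\xi_m$ are independent with law $\gamma=\mathcal N(0,I_p)$ and $p\le d$. Its **keys** are $\kappa_l=\operatorname{sign}v_l$, and its **central key** is $\kappa^\circ=\operatorname{sign}\mu$.

**Lemma A.1 (Leakage from a cluster).** Let $Y$ be an $(\varepsilon,\delta)$-DP function of $v_1,\dots,v_m$.

(a) The vector $S=\tau^{-1}\mathbb E[\sum_l\xi_l\mid\mu,Y]$ satisfies $\mathbb E\|S\|^2\le5m^2\varepsilon^2/\tau^2$.

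(b) There is an absolute $c_1\in(0,1)$ such that the following holds if $m\varepsilon\le c_1\tau\sqrt p$ and $p\ge L^2$. The posterior of $\kappa^\circ$ given $Y$ is the sum of a measure with density at most $e^{p/16}$ relative to the uniform law, and a remainder of expected mass at most $\delta^{3/4}$.

For even $Q$, define

$$\Gamma(v,z)=\sum_{q=-Q}^{Q}\big|v-(2q-1)-(-1)^qz\big|,\qquad \Lambda(v)=1-\operatorname{dist}(v,4\mathbb Z).$$

**Lemma A.2 (A convex gate).** If $|v|\le2Q-1$, then $\Gamma(v,z)\ge\Gamma(v,\Lambda(v))+|z-\Lambda(v)|$ for all $z$. If $v$ is also an even integer, then $\sum_q(-1)^q\operatorname{sign}(v-2q+1)=\Lambda(v)$.

**Lemma A.3 (Inner products modulo $M$).** Let $F,G:\{\pm1\}^p\to[0,e^{p/8}]$ have means at most 1. Let $M$ be odd and $\theta=2\pi a/M$, for an integer $1\le a<M$. For independent uniform $b,\kappa$,

$$\mathbb E_b\Big[G(b)\big|\mathbb E_\kappa F(\kappa)e^{\mathrm i\theta\langle b,\kappa\rangle}\big|\Big]\le e^{-p/(4M^2)}.$$

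A **chain** has independent random pointers $b^0,\dots,b^R$ and two groups of $N'=\lfloor N/2\rfloor$ clients. Each client of the first group holds one block of records for every even level $r\le R$. The second group does the same for odd levels. All other records are $(0,0)$, which has zero loss.

Given the pointers, the blocks are independent. A level-0 block depends only on $b^0$. A block at level $r\ge1$ has a *planted* law that depends only on $(b^{r-1},b^r)$. The level is **hidden** if there is a *null* law, independent of the pointers, with this property: for every $(\varepsilon,\delta)$-DP function $Y$ of one block, the planted and null laws of $(b^{r-1},b^r,Y)$ are within $\sqrt\delta$ in total variation (TV).

**Lemma A.4 (One level per round).** Suppose levels $1,\dots,R$ are hidden. For any private $R$-round protocol, the joint law of $b^R$ and the transcript is within $\delta^{1/4}$ in TV of a law under which they are independent and $b^R$ has its prior.

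## Appendix B. Proofs

### Proof of Lemma 5.1

Let $\alpha=2^{-J}$ be within a factor of two of $CL^2p^{1/4}/\sqrt{n\varepsilon}$. We may assume $J\ge1$, since otherwise the claim is trivial. Round the records to an $\alpha$-net $Z$ with $\log|Z|\le CpL$. This changes each loss by at most $2\alpha$. Write $D$ for the rounded empirical law, and put $q_\omega=\ell(\langle\omega,x\rangle,y)/2\in[-1,1]$.

*Decomposition by scale.* Fix $\omega$ and $j\in[J]$, and put $s=8\cdot4^j$. Round $\omega$ toward zero on a grid of mesh $1/\lceil\sqrt{ps}\rceil$, obtaining $\omega'$. Sample $e_a/\omega'_a$ with probability $(\omega_a')^2$, and $0$ with the remaining probability. This vector has mean $\omega'$, and its inner product with any $x\in\mathbb B^p$ has second moment at most 1.

The average $\widetilde\omega$ of $s$ samples therefore satisfies $\mathbb E\langle\widetilde\omega-\omega,x\rangle^2\le2/s$. Define $\psi_j$ by replacing $\langle\omega,x\rangle$ in $q_\omega$ with the median of $CJ$ independent copies of $\langle\widetilde\omega,x\rangle$. At each point of $Z$, we have $|\psi_j-q_\omega|\le2^{-j}$ except with probability $\alpha^2$.

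Put $\psi_0=0$, and let $\phi_j$ be $2^j(\psi_j-\psi_{j-1})/3$ clipped to $[-1,1]$. Telescoping gives

$$\Big\|q_\omega-3\sum_j2^{-j}\mathbb E\phi_j\Big\|_\infty\le\alpha+4J\alpha^2\le3\alpha.$$

Let $\mathcal G_j$ contain all possible $\pm\phi_j$, over all $\omega$. Counting the samples gives $\log|\mathcal G_j|\le V4^j$ with $V=CL^2$. With $e_j(P)=\max_{\phi\in\mathcal G_j}\langle\phi,D-P\rangle$, we obtain

$$\sup_\omega|\langle q_\omega,D-P\rangle|\le6\alpha+3\sum_j2^{-j}e_j(P).\tag{1}$$

*The routine.* Let $H=\lceil\log|Z|\rceil+6J$ and $T=H/\alpha^2$, and start with $P_1$ uniform on $Z$. At step $t\le T$, choose scale $j\in[J]$ with probability $4^{-j}$, and otherwise do nothing. At scale $j$, draw $\phi\in\mathcal G_j$ with probability proportional to

$$\exp\big(V2^j\alpha^{-1}\langle\phi,D-P_t\rangle\big).$$

Then set $P_{t+1}\propto P_te^{a_j\phi}$, where $a_j=2^j\alpha$. Output $P=\frac1T\sum_{t\le T}P_t$.

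The scales are drawn in advance. If some $j$ occurs more than $2T4^{-j}$ times, output $P_1$ instead. This has probability at most $Je^{-H/3}\le\alpha$, so it adds $O(\alpha)$ to the error.

*Accuracy.* Consider the routine without this exception. The Gibbs variational formula gives $\mathbb E\langle\phi,D-P_t\rangle\ge e_j(P_t)-a_j$. By Hoeffding's lemma, an update lowers $\mathrm{KL}(D\|P_t)$ by at least $a_j\langle\phi,D-P_t\rangle-a_j^2/2$. The expected decrease in one step is thus at least

$$\alpha\sum_j2^{-j}e_j(P_t)-\tfrac32J\alpha^2.$$

The total decrease is at most $H$. Since $e_j$ is convex, $\mathbb E\sum_j2^{-j}e_j(P)\le(1+\frac32J)\alpha$. By (1), the error is $O(J\alpha)=O(L\alpha)$.

*Privacy.* A step at scale $j$ is $4V2^j/(\alpha n)$-DP. Hence

$$\sum_t\varepsilon_t^2\le\frac{32JHV^2}{\alpha^4n^2}\le \frac{CpL^6}{\alpha^4n^2}\le \frac{c\varepsilon^2}L,$$

and (F1) applies. ∎

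### Proof of Theorem 5.2

The case $d\le k$ is Lemma 5.1, so let $d>k$. The two matrices have Frobenius sensitivity $O(1/n)$. Privacy follows from (F1) and Lemma 5.1.

Fix a client and let $\Sigma=\frac1n\sum xx^\top$. Let $U$ be the span of its eigenvectors with eigenvalue above $100/k$, and let $\Sigma_\perp$ be the part of $\Sigma$ on $U^\perp$. Since $\operatorname{tr}\Sigma\le1$, we have $\dim U\le k/100$. By (F2), with probability at least $1-\delta$, the following hold for all clients:

- no record is clipped;
- $\Phi_i$ has smallest singular value at least $1/2$ on $U$;
- $\|\Phi_i\Sigma_\perp^{1/2}\|\le C/\sqrt k$.

For any $\omega\in\mathbb B^d$, we can then choose $\|u\|\le2$ with $\Phi_i^\top u-\omega\perp U$. This choice gives

$$\rho_i(u,\omega):=\frac1n\sum(\langle u,z\rangle-\langle\omega,x\rangle)^2=\|\Sigma_\perp^{1/2}(\Phi_i^\top u-\omega)\|^2\le C/k.$$

Up to a term independent of $u$, the objective in Step 4 differs from $\rho_i$ by at most $4\|E_i\|+4\|E_i'\omega\|$. Therefore

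$$\rho_i(u_i(\omega),\omega)\le C/k+8\|E_i\|+8\|E_i'\omega\|.$$

Stack the $E_i'$ into an $Nk\times d$ matrix $E'$. Then $\frac1N\sum_i\|E_i'\omega\|\le\|E'\|/\sqrt N$ for all $\omega$ simultaneously. The Lipschitz property, Jensen's inequality, (F2) and Lemma 5.1 give

$$\mathbb E\|\widehat f-f\|_\infty\le C\Big(\frac1k+\sigma\sqrt k+\sigma\sqrt{d/N}\Big)^{1/2}+CL^3\frac{k^{1/4}}{\sqrt{n\varepsilon}}+C\delta.$$

This is $O(L^3d_{\rm eff}^{1/4}/\sqrt{n\varepsilon})$. The error is also always $O(1)$. ∎

### Proof of Lemma A.1

Let $A$ be an event determined by $(\mu,Y)$, and put $\psi(\mu,Y)=1_AS/\|S\|$, with $0/0=0$. Let $Y'$ be the output after resampling $\xi_l$. Put $X=\langle\psi(\mu,Y),\xi_l\rangle$ and $X'=\langle\psi(\mu,Y'),\xi_l\rangle$.

Since $\xi_l$ is independent of $(\mu,Y')$, we have $\mathbb EX'_+=\mathbb EX'_-\le\Pr(A)/\sqrt{2\pi}$. Privacy gives

$$\mathbb EX_+\le e^\varepsilon\mathbb EX'_++\delta\sqrt p,\qquad \mathbb EX_-\ge e^{-\varepsilon}\mathbb EX'_--\delta\sqrt p.$$

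Subtracting and summing over $l$ yields

$$\mathbb E[\|S\|1_A]\le\frac m\tau\big(\varepsilon\Pr(A)+2\delta\sqrt p\big).\tag2$$

(a) For $A=\{\|S\|>2m\varepsilon/\tau\}$, (2) gives $\Pr(A)\le2\delta\sqrt p/\varepsilon$. Jensen's inequality gives $\mathbb E\|S\|^4\le3m^2p^2/\tau^4$. By Cauchy–Schwarz and the smallness of $\delta$, $\mathbb E[\|S\|^21_A]\le m^2\varepsilon^2/\tau^2$. The complement of $A$ contributes at most $4m^2\varepsilon^2/\tau^2$.

(b) Let $h_Y$ be the posterior density of $\mu$ relative to $\gamma$. The posterior is a mixture of Gaussians with a common covariance. Hence $h_Y$ is smooth and positive, and differentiating the mixture gives $\nabla\log h_Y(\mu)=S$.

Put $t(s)=\Pr(h_Y(\mu)>e^s)$, for $s\ge1$. For $u\ge e^s$, Markov's inequality gives $\gamma(h_Y>u)\le e^{-s}$. The coarea formula and (F4) imply

$$\int_{h_Y>e^s}\|\nabla h_Y\|\,d\gamma\ge c\sqrt s\int(h_Y-e^s)_+\,d\gamma\ge \frac c2\sqrt s\int_{h_Y>e^{s+1}}h_Y\,d\gamma.$$

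Average over $Y$ and apply (2) with $A=\{h_Y(\mu)>e^s\}$. For $s\ge p/32$ and small enough $c_1$, we get

$$t(s+1)\le \tfrac12t(s)+\delta\sqrt p/\varepsilon.$$

Thus $t(p/16)\le2^{1-p/32}+2\delta\sqrt p/\varepsilon\le\delta^{3/4}$. Split the posterior according to whether $h_Y\le e^{p/16}$, and take signs. ∎

### Proof of Lemma A.2

Let $v\in(2a-1,2a+1)$ for an integer $a$. Then

$$\sum_q(-1)^q\operatorname{sign}(v-2q+1)=2\sum_{q=-Q}^{a}(-1)^q-1=(-1)^a,$$

which proves the second claim. It also shows that $\Gamma(v,\cdot)$ has slope $-(-1)^a$ for $|z|<|\Lambda(v)|$. The sign of $\Lambda(v)$ is $(-1)^a$, and at $z=\Lambda(v)$ the term $q=a$ or $q=a+1$ has a kink. The slope is therefore at most $-1$ to the left of $\Lambda(v)$ and at least $1$ to the right. Odd integers $v$ follow by continuity. ∎

### Proof of Lemma A.3

Shifting $\theta$ by $\pi/2$ multiplies the kernel by $\mathrm i^p\prod b_j\prod\kappa_j$. This preserves its operator norms, as does changing the sign of $\theta$. Since $M$ is odd, we may therefore assume $\pi/(2M)\le\theta\le\pi/4$.

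In one coordinate, the kernel maps $\alpha+\beta\kappa$ to $\cos\theta\,(\alpha+\mathrm i\beta b\tan\theta)$. Apply (F5) with $r=1/\cos^2\theta$ and $r'=1/\sin^2\theta$. By Hölder's inequality, the quantity to be bounded is at most

$$(\cos\theta)^p\|F\|_r\|G\|_r\le\exp\Big(\big(-\tfrac p2+\tfrac p8+\tfrac p8\big)\sin^2\theta\Big).$$

Finally, $\sin\theta\ge1/M$. ∎

### Proof of Lemma A.4

A *configuration* $A$ is a set of blocks that are planted, all others being null. A null level-0 block consists of zero records. Let $P_A^t$ be the joint law of all pointers and the first $t$ rounds. Let $A_t$ consist of the blocks at levels below $t$, and set

$$\Delta_t=\max_{A\supseteq A_t}\mathrm{TV}(P_A^t,P_{A_t}^t),\qquad \Delta_0=0.$$

Given the pointers, the clients' data and private coins are independent. The likelihood of a transcript factors over clients, so they remain independent given the transcript. Hence the conditional law of round $t$ is a product $\bigotimes_iK_i^A$, where $K_i^A$ depends on $A$ only through client $i$'s blocks. For $A\supseteq A_t$,

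$$\mathrm{TV}(P_A^t,P^t_{A_t})\le2\Delta_{t-1}+\sum_i\mathbb E_{P_{A_t}^{t-1}}\mathrm{TV}(K_i^A,K_i^{A_t}).$$

Fix $i$. Let $B$ and $B'$ agree with $A_{t-1}$ on all other clients. On client $i$, let them agree with $A_t$ and $A$ respectively. Replacing $P_{A_t}^{t-1}$ by $P_B^{t-1}$ changes the $i$th expectation by at most $2\Delta_{t-1}$. By the triangle inequality, the new expectation is at most $2\,\mathrm{TV}(P_B^t,P_{B'}^t)$.

Pass from $B$ to $B'$ by planting client $i$'s blocks one at a time. Each has a level $r\ge t$. No other planted block depends on $b^{r-1}$ or $b^r$, because other clients have planted levels at most $t-2$, and client $i$'s levels all have the parity of $r$. The transcript and the other pointers thus form a DP function of this block, with randomness independent of the block and of $(b^{r-1},b^r)$. Each step costs at most $\sqrt\delta$.

It follows that $\Delta_t\le3N\Delta_{t-1}+2NR\sqrt\delta$, so $\Delta_R\le(4N)^RR\sqrt\delta\le\delta^{1/4}$. Under $A_R$, no block depends on $b^R$. ∎

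### Proof of Theorem 6.1

We prove two bounds:

$$\mathcal E_1(\ell_{\rm abs})\ge cL^{-4}\frac{\min\{d,(n\varepsilon)^{2/3}\}^{1/4}}{\sqrt{n\varepsilon}},\tag3$$

$$\mathcal E_1(\ell_{\rm abs})\ge c\min\Big\{1,\frac{(d/N)^{1/4}}{\sqrt{n\varepsilon}}\Big\}\quad\text{if } d/N\ge C'(n\varepsilon)^{2/3},\tag4$$

where $C'$ is a large constant. Together they imply the theorem. We specify each record by its loss, the absolute value of an affine function of $\omega$. Features vanish on unused coordinates.

**Proof of (3).** Choose the following parameters:

- $p=\lfloor\min\{d,(n\varepsilon)^{2/3}\}/2\rfloor$ and $\tau=L^{-4}$;
- an odd integer $s\in[4L,4L+2]$, and $Q=s+1$;
- $m$, the largest multiple of $2Q+1$ not exceeding $c_1\tau\sqrt p/\varepsilon$;
- $g=\lfloor n/(pm)\rfloor\ge1$ and $k=gp$, so that $n/2\le km\le n$.

*The instance.* Let $b^0=e_{I_1}+\dots+e_{I_s}$, with independent uniform $I_t\in[p]$. Let $b^1$ be uniform in $\{\pm1\}^k$. Define

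$$\chi(\kappa)=\Lambda(\langle b^0,\kappa\rangle+1)=(-1)^{(s+1)/2}\prod_t\kappa_{I_t}.$$

This function is balanced because $s$ is odd. Write $\omega=(z^0/(2s),\,z^1/(2\sqrt p))$ with $z^0,z^1\in\mathbb R^p$.

A level-0 block has $\lfloor n/(2p)\rfloor$ copies of each loss $|\langle u_j,z^0-b^0\rangle|/(2s)$, with $u_j$ from (F3).

A null level-1 block is built from $k$ independent clusters. Assign $g$ clusters to each coordinate $a\in[p]$. Split each cluster into batches of $2Q+1$ keys, indexed by $q=-Q,\dots,Q$. A key $\kappa$ with indices $a,q$ gives the record

$$\beta\big|\langle z^0,\kappa\rangle+1-(2q-1)-(-1)^qz^1_a\big|,\qquad\beta=\frac{c_2}{s\sqrt p}.$$

These records are valid for small $c_2$. In the planted law, cluster $j$ is conditioned on $\chi(\kappa_j^\circ)=b^1_j$. Since $b^1$ is uniform, a single planted block can equivalently be generated by drawing a null block independently of $b^0$, and then *defining* $b^1_j=\chi(\kappa_j^\circ)$.

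*The level is hidden.* In this representation, replace the bits $b_j^1$ one at a time by fresh uniform signs. Let $W$ denote all clusters other than $j$. Step $j$ costs at most $\mathbb E\big|\mathbb E[\chi(\kappa_j^\circ)\mid b^0,W,Y]\big|$ in TV.

Apply Lemma A.1(b) given $W$, and let $\nu$ be the bounded part of the posterior. The pointer $b^0$ is independent of the null block and of $Y$, so

$$\mathbb E_{b^0}\Big(\sum_\kappa\nu(\kappa)\chi(\kappa)\Big)^2=\sum_{\kappa,\kappa'}\nu(\kappa)\nu(\kappa')\Big(\frac{\langle\kappa,\kappa'\rangle}p\Big)^s\le2^{-s}+2e^{p/16}e^{-p/8}.$$

The last step is Hoeffding's inequality for the event $|\langle\kappa,\kappa'\rangle|>p/2$. The total cost is at most $Ck\delta^{3/4}\le\sqrt\delta$.

*The excess risk.* For each client and each position $l\in[m]$, form the $k\times p$ matrix of keys in that position. By (F2), all these matrices have norm at most $C\sqrt k$, except with probability $\delta$. On this event, replacing $z^0$ by $b^0$ raises a level-1 client's objective by at most $C\beta\|z^0-b^0\|$. By (F3), it lowers a level-0 client's objective by at least $c\|z^0-b^0\|/(s\sqrt p)$. For small $c_2$, the replacement does not increase $f$.

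At $z^0=b^0$, the number $\langle b^0,\kappa\rangle+1-(2q-1)$ is odd. Each level-1 loss is therefore linear for $|z^1_a|\le1$, and lies above that linear function elsewhere.

Let $B_a$ be the sum of the $g$ bits $b_j^1$ assigned to coordinate $a$, and put $z_a^*=\operatorname{sign}B_a$. The point $(b^0,z^*)$ is feasible. By Lemma A.2, on the event above,

$$f(\omega)-\min f\ge\lambda\langle z^*-z^1,\ B+X\rangle,\qquad\lambda=\frac{\beta mN'}{nN(2Q+1)},$$

where $X$ is the change in slope caused by using the keys instead of the central keys.

To bound $X_a$, fix a client, a batch number and $q$. Their contribution is a sum of $g$ differences of signs. Given $b^0$, these differences are independent and centered, since both a key and its central key are uniform. A coordinate of a key differs from the central key with probability $\arctan(\tau)/\pi\le\tau$, so each difference is nonzero with probability at most $s\tau$. Summing over $q$ and averaging over clients and batches gives

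$$(\mathbb EX_a^2)^{1/2}\le2(2Q+1)\sqrt{gs\tau}\le C\sqrt{g/L}.$$

The server's output has $\|z^1\|\le2\sqrt p$. Khintchine's inequality, Lemma A.4 and Cauchy–Schwarz give, respectively,

$$\mathbb E\langle z^*,B\rangle\ge cp\sqrt g,\qquad|\mathbb E\langle z^1,B\rangle|\le4pg\delta^{1/4},\qquad\mathbb E|\langle z^*-z^1,X\rangle|\le Cp\sqrt{g/L}.$$

The exceptional event contributes $O(\delta)$. The expected excess is therefore at least $c\lambda p\sqrt g\ge cL^{-2}\sqrt{m/n}$, which is (3).

**Proof of (4).** Put $p=\lfloor d/2\rfloor$, $k=\lceil Cn\varepsilon\sqrt{N/d}\rceil$, $m=\lfloor n/k\rfloor$, $\tau=1/16$ and $\eta=1/(4\sqrt k)$. For large $C$, the ratio $Nm^2\varepsilon^2/p$ is below any prescribed constant. For $C'$ large enough, $k\le\min\{n,p/48\}$.

Write $\omega=(a,w)\in\mathbb R^k\times\mathbb R^p$. Draw independent centers $\mu_1,\dots,\mu_k\sim\gamma$ and uniform signs $s_1,\dots,s_k$, shared by all clients. For each $j$:

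- each of $N'$ clients has $m$ records $\frac14|a_j+\langle w,v\rangle/\sqrt p|$, with $v=\mu_j+\tau\xi$ and fresh $\xi\sim\gamma$;
- each of $N'$ other clients has $m$ records $\frac14|a_j+s_j\eta|$.

Remaining records, and any whose features have norm above 1, are set to zero. Define $\omega^*=(-\eta s,\ \eta\sum_js_j\mu_j/\sqrt p)$. Except with probability $\delta$, no record is discarded and $\omega^*$ is feasible. All quantities below have bounded second moments, so this exception costs $O(\sqrt\delta)$.

Let $\lambda=N'km/(4Nn)\ge1/24$, and let avg denote the average over the first group's cluster records. The triangle inequality gives

$$f(\omega)\ge\lambda\operatorname{avg}\big|s_j\eta-\langle w,v\rangle/\sqrt p\big|\ge\lambda\big(\eta-\operatorname{avg}s_j\langle w,v\rangle/\sqrt p\big).$$

At $\omega^*$ the first inequality is an equality, and each term has second moment at most $3\eta^2k/p$. Thus $\mathbb Ef(\omega^*)\le\lambda\eta/4$. In the last average, the noise vectors $\xi$ contribute at most $\tau/\sqrt k=\eta/4$ in expectation.

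It remains to bound the contribution of the centers. Fix the public coins and let $Y$ be the first group's messages. Consider $\mu_j-\tau^{-1}\sum\xi$, where the sum runs over all records with center $\mu_j$. This Gaussian vector is uncorrelated with every $v$, so it is independent of $Y$. Hence

$$\mathbb E[\mu_j\mid Y]=\mathbb E\Big[\sum_iS_i\ \Big|\ Y\Big],$$

where $S_i$ is the vector of Lemma A.1(a) for client $i$'s $j$th cluster, given the other centers. Given all centers, the $S_i$ are independent and centered. Therefore $\mathbb E\|\mathbb E[\mu_j\mid Y]\|^2\le5N'm^2\varepsilon^2/\tau^2$.

The signs and the second group's messages are independent of the centers and $Y$. So the server's output satisfies

$$\mathbb E\frac{\langle w,\sum_js_j\mu_j\rangle}{k\sqrt p}\le\frac{\big(\sum_j\mathbb E\|\mathbb E[\mu_j\mid Y]\|^2\big)^{1/2}}{k\sqrt p}\le\frac\eta4.$$

The expected excess is at least $\lambda\eta/4-O(\sqrt\delta)\ge c/\sqrt k$, which is (4). ∎

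### Proof of Theorem 6.2

We build a chain in which each level forces the model to encode the pointer that the next level reads. Set

$$K=\lceil L\rceil^9,\qquad p_R=\Big\lfloor\frac{\min\{d,(n\varepsilon)^{2/3}\}}{2K^R}\Big\rfloor,\qquad p_r=K^{R-r}p_R,$$

$$\zeta=K^{-R-1},\qquad\tau=K^{-2R-4},\qquad\beta=\frac1{L^2\sqrt{p_0}}.$$

Take an even $Q\in[5L^2,6L^2]$. Let $m$ be the largest multiple of $2Q+1$ not exceeding $c_1\tau\sqrt{p_R}/\varepsilon$. By Assumption 3.1, $m$ is at least half of that number.

*The instance.* Let $b^r$ be uniform in $\{\pm1\}^{p_r}$. The model has parts $z^r/\sqrt{(R+1)p_r}$, with $z^r\in\mathbb R^{p_r}$. The point $\omega^*$ with $z^r=b^r$ for all $r$ is feasible. Let $u^r_1,\dots,u^r_{2p_r}$ be the vectors of (F3) in $\mathbb R^{p_r}$.

A level-0 block has $m$ copies of each loss $\beta|\langle u_j^0,z^0-b^0\rangle|$.

For $r\ge1$, write $p=p_{r-1}$ and choose an odd $M\in[\sqrt p/(2L),\sqrt p/L]$. A null level-$r$ block has $2p_r$ independent clusters in $\mathbb R^p$, split into batches as before. A key $\kappa$ in cluster $j$, with index $q$, gives the record

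$$\beta\Big|\frac{4\langle z^{r-1},\kappa\rangle}M-(2q-1)-(-1)^q\frac{\langle u_j^r,z^r\rangle}L\Big|.$$

Put $y_j=\langle u_j^r,b^r\rangle/L$. In the planted law, cluster $j$ is conditioned on

$$\langle b^{r-1},\kappa_j^\circ\rangle\equiv\lfloor M(1-y_j)/4\rfloor\pmod M.\tag5$$

Features have norm at most $C\sqrt{R+1}/L\le1$, and labels lie in $[-1,1]$. We use at most $2p_0\le d$ coordinates and $4p_0m\le n$ records per client.

*Each level is hidden.* By Lemma A.3 with $F=G=1$ and Fourier inversion, (5) has null probability in $[(1-\delta)/M,(1+\delta)/M]$. The likelihood ratio of planted to null is thus at most $2M$ for one cluster. For a whole block it is at most $(2M)^{2p_r}\le e^{p/16}$.

Plant the clusters one at a time. Consider the law in which exactly the clusters before $j$ are planted, and let $W$ be all clusters other than $j$. Given $(W,Y)$, the key $\kappa_j^\circ$ is independent of the pointers. Call its posterior $\nu$. By Fourier inversion, planting cluster $j$ changes the law of $(b^{r-1},b^r,W,Y)$ in TV by at most

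$$\delta+\sum_{a=1}^{M-1}\mathbb E\Big|\sum_\kappa\nu(\kappa)e^{2\pi\mathrm ia\langle b^{r-1},\kappa\rangle/M}\Big|.\tag6$$

The posterior of $b^{r-1}$ given $(W,Y)$ depends only on $W$. Its density is at most $e^{p/16}/\varrho(W)$, where $\varrho$ is the density of $W$ relative to its null law. Also $\Pr(\varrho(W)<e^{-p/16})\le e^{-p/16}$.

Outside this event, Lemma A.3 applies to the posterior of $b^{r-1}$ and the bounded part of $\nu$ from Lemma A.1(b). Each summand of (6) is therefore at most $e^{-L^2/4}+e^{-p/16}+\delta^{3/4}$. Summing over $a$ and $j$ gives at most $\sqrt\delta$.

*A good event.* With probability at least $1-\sqrt\delta$, the following hold in every block at a level $r\ge1$:

1. $|y_j|\le1$ and $|\langle b^{r-1},\kappa^\circ_j\rangle|\le L\sqrt p$ for all $j$.
2. Every key $\kappa$ of cluster $j$ has $4|\langle b^{r-1},\kappa-\kappa_j^\circ\rangle|/M\le\zeta$.
3. For each position $l\in[m]$, the $2p_r\times p$ matrix of keys has norm at most $C\sqrt p$.

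Under the null law, item 1 is Hoeffding's inequality. For item 2, Bernstein's inequality bounds the inner product by $C(\sqrt{\tau pL}+L)\le\zeta M/4$, except with probability $\delta$. Planting multiplies these failure probabilities by at most $2M$. Item 3 follows from (F2), whose failure probability is multiplied by at most $e^{p/16}$. A union bound gives the claim.

*The excess risk.* Assume the good event. Put $e_r=\|z^r-b^r\|$. For a block at level $r\ge1$, let $G_r$ be the sum of its losses divided by $\beta m$.

By item 3, replacing $z^{r-1}$ with $b^{r-1}$ changes $G_r$ by at most

$$\frac4M\sqrt{2p_r}\cdot C\sqrt p\,e_{r-1}\le CL\sqrt{p_r}\,e_{r-1}.$$

Put $v_j=4\langle b^{r-1},\kappa_j^\circ\rangle/M$. By item 1 and (5), we have $|v_j|\le8L^2\le2Q-1$ and $|\Lambda(v_j)-y_j|\le4/M\le\zeta$. After the replacement, item 2 shows that each batch of cluster $j$, divided by $\beta$, is within $(2Q+1)\zeta$ of $\Gamma(v_j,\langle u_j^r,z^r\rangle/L)$. Lemma A.2 and (F3) now give

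$$G_r(\omega)-G_r(\omega^*)\ge cL^{-3}\sqrt{p_r}\,e_r-CL\sqrt{p_r}\,e_{r-1}-C\zeta p_r.$$

At level 0, the corresponding difference is at least $c\sqrt{p_0}\,e_0$.

Sum over levels. Since $p_{r-1}/p_r\ge L^9$, the coefficient of each $e_{r-1}$ is nonnegative. Every level is held by $N'$ clients, so

$$f(\omega)-f(\omega^*)\ge\frac{\beta mN'}{nN}\big(cL^{-3}\sqrt{p_R}\,e_R-C\zeta p_0\big).$$

A vector independent of $b^R$ fails to match its sign in at least $p_R/4$ coordinates, except with probability $e^{-p_R/8}$. By Lemma A.4, with probability at least $1/2$ the good event holds and the server's output has $e_R\ge\sqrt{p_R}/2$.

Finally, $\zeta p_0=p_R/K$, and the excess risk is never negative. Hence

$$\mathcal E_R(\ell_{\rm abs})\ge\frac{c\beta m\,p_R}{nL^3}\ge L^{-CR}\,\frac{\min\{d,(n\varepsilon)^{2/3}\}}{n\varepsilon}.\qquad∎$$
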